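# Manipulating Asynchronous Flow-Control: A Sharp Logarithmic Bound for a Single Link

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much a misbehaving flow can gain by varying its rate when the other sources run Kelly's primal algorithm on local clocks, with stepsize $k^{-\gamma}$, $1/2<\gamma\le1$. The flow has a linear valuation, pays the link price, and shares one link with $n$ honest sources. These have fixed round-trip times (RTTs) and respond to the mean price over each round trip. With probability 1, the lower limit of the flow's average surplus is at most $2+\ln n+(1-\gamma)\ln\sigma$ times that of its best constant rate, where $\sigma$ is the ratio of the longest RTT to the shortest. For $n\ge2\sigma^{1-\gamma}$ this factor is sharp in the worst case to within an additive 3, even for clipped logarithmic utilities and a convex price. Varying the rate gains nothing *a)* when the price and marginal utilities are convex and peak rates never bind, and *b)* in the fluid model of the dual algorithm.**

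**Keywords:** Network flow-control, Kelly's primal algorithm, asynchronous stochastic approximation, misbehaving flows, Stackelberg value.

## I. INTRODUCTION

### A. Problem Description

Consider $n$ sources that share a link with price function $p$. Source $r$ has utility $U_r$ and sends at a rate $x_r$ in $C_r=[x_{r,\min},x_{r,\max}]\subset[0,\infty)$. If a further flow sends at constant rate $u\geq0$, Kelly's primal algorithm [1] maximizes over $x$ the function

$$V(u,x)=\sum_rU_r(x_r)-\int_0^{u+\sum_rx_r}p(y)\,dy.$$

Abdulla and Bhatnagar [2] implement this algorithm with a tapering stepsize that each source indexes by its own count of round trips. Following [3], they also treat a misbehaving flow, which runs the same recursion with an undeclared utility. We ask what an unpoliced flow gains by abandoning the recursion altogether.

The benchmark is the best constant rate. Let $D_r(\pi)$ maximize $U_r(x)-\pi x$ over $C_r$. The equilibrium price $Q(u)$ is the zero of the strictly increasing function $\pi\mapsto\pi-p(u+\sum_rD_r(\pi))$, so that

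$$Q(u)\le\pi\iff p\Big(u+\sum_rD_r(\pi)\Big)\le\pi.\tag{1}$$

A flow that values traffic at $\nu$ per unit and pays the link price has the Stackelberg surplus

$$S\triangleq\sup_{u\ge0}\,u\,(\nu-Q(u)).\tag{2}$$

For convex $p$, committing to a random rate does no better. Rate and price are then positively correlated, and by Jensen's inequality and (1) the mean price is at least $Q(Eu)$.

Price-anticipating users with constant rates are studied in [4]. Pulsed traffic is used in [5] and [6] to disrupt adaptive protocols, the objective there being damage. The closest results concern play against learning agents. Mean-based learners can be exploited beyond the static optimum [7], [8], also when there are several of them [9], whereas a single no-swap-regret learner cannot [8]. Gradient-based bidding resists manipulation in first-price auctions [10], while [11] exhibits a $3\times3$ game in which a cyclic strategy exploits a gradient learner.

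Here one scalar input acts on many gradient learners that see the same price but keep different clocks. We know of no earlier determination of the possible gain in this setting.

*Assumption 1:* Each $U_r'$ is strictly decreasing and Lipschitz on $C_r$. The price $p$ is non-negative, non-decreasing and Lipschitz, and $S<\infty$.

### B. Proposed Analysis

Source $r$ has RTT $T_r$ and sends at $x_r(t)=x_r[k]$ during $[(k-1)T_r,kT_r)$. The misbehaving flow chooses any bounded measurable path $u(t)\ge0$. With constant feedforward delays $\psi_r$, the load is $y(t)=u(t)+\sum_rx_r(t-\psi_r)$. With constant feedback delays $\xi_r$, the honest sources perform

$$\begin{aligned}x_r[k+1]&:=\Gamma_r\big(x_r[k]+k^{-\gamma}(U_r'(x_r[k])-q_r[k])\big),\\ q_r[k]&:=\frac1{T_r}\int_{(k-1)T_r}^{kT_r}p(y(t-\xi_r))\,dt+\epsilon_r[k],\end{aligned}\tag{3}$$

where $\Gamma_r$ clips to $C_r$ and $1/2<\gamma\le1$. This is the recursion of [2] with the price obtained by counting congestion marks over an epoch. The flow therefore cannot hide between sampling instants.

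*Assumption 2:* Each $\epsilon_r[\cdot]$ is a martingale difference sequence with bounded variance.

The sustained surplus of the flow is

$$J\triangleq\liminf_{t\to\infty}\frac1t\int_0^tu(s)\big(\nu-p(y(s))\big)ds,$$

and $J^+$ denotes the upper limit. Define the *speeds* $d_r\triangleq T_r^{\gamma-1}$, numbered so that $d_1\le\dots\le d_n$. Put

$$W_k\triangleq d_1+\dots+d_k,\qquad\mathcal H\triangleq\sum_{k=1}^n\frac{d_k}{W_k}.$$

In §II we show that $J/S$ never exceeds $2+\ln(W_n/d_1)$, and that for any RTTs there are instances in which it approaches $\mathcal H$. In §III we identify sources that cannot be manipulated, and give bounds for concave valuations and general networks. The dual algorithm is treated in §IV, and §V evaluates the bounds.

## II. MANIPULATION OF THE PRIMAL ALGORITHM

We first apply the ODE method (cf. [12]) with $u$ as an input. In the time scale $\tau=\int_1^ts^{-\gamma}ds$, consider

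$$\dot x_r=d_r\big(U_r'(x_r)-p(y)\big),\qquad y=u+\sum_jx_j,\tag{4}$$

with $x_r$ reflected at the ends of $C_r$. We use the fact that the reflection (Skorokhod) map of a compact interval is Lipschitz in the supremum norm on càdlàg paths [13]. In particular, (4) has unique solutions, which are Lipschitz in $\tau$.

*Lemma 1:* Almost surely, for every $L$, the iterates (3) differ on $[\tau_0,\tau_0+L]$ by a uniform $o(1)$, as $\tau_0\to\infty$, from the solution of (4) with the same input and the same state at $\tau_0$.

*Proof:* The series $\sum_kk^{-\gamma}\epsilon_r[k]$ converge a.s., since $\gamma>1/2$. Their tails therefore vanish, and $x$ changes by $o(1)$ over any bounded stretch of real time. For $s$ within a bounded distance of $kT_r$ we have $k^{-\gamma}/T_r=d_rs^{-\gamma}(1+O(1/s))$.

Shift the integration variable in (3) by $\xi_r$. The unclipped increments of source $r$ between $\tau_0$ and $\tau\le\tau_0+L$ then sum to

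$$d_r\int_{\tau_0}^{\tau}\Big(U_r'(x_r)-p\big(u+\textstyle\sum_jx_j\big)\Big)d\tau'+o(1),$$

uniformly in $\tau$. Clipping is the reflection map applied to a step function. The Lipschitz property and Gronwall's inequality give the claim. □

*Lemma 2:* Suppose every solution of (4) satisfies $\int_0^Lu(\nu-p(y))\,d\tau\le AL+C$ for all $L$, where $C$ depends only on the instance and the bound on $u$. Then $J\le A$ a.s. If $\gamma<1$, also $J^+\le A$ a.s.

*Proof:* Let $f$ be the surplus rate under (3) and $\bar f$ its running average in real time. By Lemma 1, the $\tau$-average of $f$ over a late window of length $L$ is at most $A+C/L+o(1)$.

Now $dt=t^\gamma d\tau$, and the weight $t^\gamma$ has logarithmic $\tau$-derivative $\gamma t^{\gamma-1}$. For $\gamma<1$ it is asymptotically constant on each window. Summing over windows, counted back from the present, gives $J^+\le A+C/L$.

For $\gamma=1$ we have $d\bar f/d\tau=f-\bar f$. The long-run $\tau$-averages of $f$ and $\bar f$ thus differ by $o(1)$, whence $J\le A+C/L$. In both cases let $L\to\infty$. □

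### A. Upper Bound

Along a solution of (4), define $\pi_r\triangleq p(y)+\dot x_r/d_r$. In the interior of $C_r$ this is $U_r'(x_r)$. At an endpoint it is a.e. equal to $p(y)$, with the drift pointing weakly outward. In either case $x_r=D_r(\pi_r)$. Statements involving derivatives are henceforth meant for almost every $\tau$.

Let $p^0=Q(0)$, $x_r^0=D_r(p^0)$ and $y^0=\sum_rx_r^0$ describe the equilibrium without the flow. We may assume $\nu\ge p^0$, because raising $\nu$ to $p^0$ leaves $S=0$ and cannot lower the surplus. Put

$$z=\nu-p(y),\qquad z^0=\nu-p^0\geq0,\qquad m_r=\nu-\pi_r,$$
$$e_r=x_r^0-x_r,\qquad\eta_r=e_r/d_r,\qquad s_r(a)=x_r^0-D_r(\nu-a).$$

Thus $s_r(a)$ is the rate that source $r$ cedes in equilibrium when the flow's margin is $a$. It is non-increasing and vanishes at $z^0$. The dynamics become

$$e_r=s_r(m_r),\qquad\dot\eta_r=m_r-z.\tag{5}$$

Let $\Phi_0=\sum_re_r^2/(2d_r)$. Since $u=y-y^0+\sum_re_r$,

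$$uz+\dot\Phi_0=(y-y^0)z+\sum_re_rm_r.\tag{6}$$

*Lemma 3:* *a)* $a\sum_rs_r(a)\le S$ for all $a\le z^0$. *b)* $(y-y^0)(\nu-p(y))\le S$ for all $y\geq0$.

*Proof:* For *a)*, take $u=\sum_rs_r(a)\ge0$. Then $p(u+\sum_rD_r(\nu-a))=p^0\le\nu-a$, so $Q(u)\le\nu-a$ by (1).

In *b)* the product is non-positive if $y\le y^0$. Otherwise $D_r(p(y))\le x_r^0$ for all $r$, and (1) gives $Q(y-y^0)\le p(y)$. □

Lemma 3 bounds each of the $n+1$ terms on the right of (6) by $S$. To do better, we use that the price cancels from the dynamics of $\eta_j-\eta_r$. The flow cannot directly control how far one source leads another. We build a storage function, in the sense of [14], from these leads.

Let $h=\max_r\eta_r$ and $G_r=h-\eta_r$. Every source $j$ attaining the maximum has $\dot\eta_j=\dot h$, so these sources share a value $m_j=m_*$. By (5),

$$\dot G_r=m_*-m_r.$$

*Lemma 4:* The set $\{h<0\}$ is an initial interval of time, possibly empty. Outside it, $m_*\le z^0$.

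*Proof:* If $h\le0$, then $u\ge0$ implies $y\ge y^0$, so $z\le z^0$. If $h<0$, then (5) also gives $m_*>z^0$, so $\dot h>0$. This proves the first claim.

If $h>0$, then $m_*<z^0$ by (5). On $\{h=0\}$ we have $\dot h=0$, so $m_*=z\le z^0$. □

For $G\ge0$ define

$$\lambda_r(G)\triangleq\inf\Big\{s_r(a):a\le z^0,\ \sum_{j\ne r}s_j(a)\ge d_1G\Big\},\tag{7}$$

with value $x_r^0$ if the set is empty. This function is bounded and non-decreasing, and $\lambda_r(0)=0$. The storage function is

$$\Phi\triangleq\Phi_0+\sum_r\int_0^{G_r}\lambda_r(G)\,dG.$$

*Lemma 5:* On $\{h\ge0\}$, $\ uz+\dot\Phi\le\big(2+\ln(W_n/d_1)\big)S$.

*Proof:* Write $\lambda_r=\lambda_r(G_r)$ and $b_r=e_rm_r+\lambda_r(m_*-m_r)$. By (6) and Lemma 3*b)*, it suffices to show

$$\sum_rb_r\le\big(1+\ln(W_n/d_1)\big)S.$$

If $e_r<0$, then $m_r>z^0\ge\max(m_*,0)$, so $b_r\le0$. For a source with $e_r\ge0$ we need three facts.

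*(i)* $m_*d_1h\le S$. Indeed, a source $j$ attaining the maximum has $s_j(m_*)=d_jh\ge d_1h$, and Lemma 3*a)* applies.

*(ii)* $\lambda_r\le s_r(m_*)$. This is clear if $G_r=0$. Otherwise the source $j$ in (i) differs from $r$. Since $h\ge G_r$, the value $a=m_*$ is admissible in (7).

*(iii)* If $e_r>\lambda_r$, then $m_r<z^0$ and $m_rd_1h\le S$. As $e_r\le x_r^0$, some admissible $a$ has $s_r(a)<e_r=s_r(m_r)$, so $m_r<a\le z^0$. Consequently

$$\sum_js_j(m_r)\ge e_r+d_1G_r\ge d_1h,$$

and Lemma 3*a)* applies again.

Let $\ell_r=\min(e_r,\lambda_r)$. We claim that

$$b_r\le\ell_rm_*+(e_r-\ell_r)m_r.\tag{8}$$

For $e_r\ge\lambda_r$ this is an identity. For $e_r<\lambda_r$, (ii) gives $s_r(m_r)<s_r(m_*)$, so $m_r>m_*$. Then $b_r=e_rm_*+(\lambda_r-e_r)(m_*-m_r)\le e_rm_*$, as claimed.

If $h=0$, the right side of (8) is zero and we are done. Let $h>0$, and put

$$N_r(a)=\ell_rI_{\{a<m_*\}}+(e_r-\ell_r)I_{\{a<m_r\}},$$

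so that $b_r\le\int_0^\infty N_r(a)\,da$. By Lemma 4, (i) and (iii), $N_r$ vanishes for $a\ge\min(z^0,S/(d_1h))$. Clearly $N_r\le e_r\le d_rh$.

Also, $N_r(a)\le s_r(a)$ for $a\le z^0$. For $a<m_r$ this follows from $e_r=s_r(m_r)$. For $m_r\le a<m_*$ it follows from (ii), and for other $a$ we have $N_r(a)=0$. Summing over sources and using Lemma 3*a)*,

$$\sum_rb_r\le\int_0^{S/(d_1h)}\min\Big(W_nh,\frac Sa\Big)da=\Big(1+\ln\frac{W_n}{d_1}\Big)S.\qquad\square$$

*Theorem 1:* Under Assumptions 1 and 2, every bounded strategy against (3) satisfies, almost surely,

$$J\le\min\Big\{n+1,\ 2+\ln\frac{W_n}{d_1}\Big\}\,S.$$

For $\gamma<1$ the same holds for $J^+$.

*Proof:* In (6), $e_rm_r\le S$ if $m_r\le z^0$, and $e_rm_r\le0$ otherwise. Hence $uz+\dot\Phi_0\le(n+1)S$.

For the second bound, note that $uz+\dot\Phi_0\le S$ on the initial interval $\{h<0\}$, and apply Lemma 5 afterwards. Both $\Phi_0$ and $\Phi$ are bounded. Integrate and apply Lemma 2. □

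### B. A Matching Strategy

The valuations below form the equal-revenue example, which separates a single price from perfect price discrimination by a harmonic factor (cf. [15]). The point to be proved is that the flow can discriminate although all sources see the same price.

*Theorem 2:* Fix any $\gamma\in(1/2,1]$, RTTs, delays and $\varepsilon>0$. There are utilities $w_r\ln x$, intervals $C_r$, a price $K(y-c)^+$, a value $\nu$ and a bounded open-loop strategy such that $S>0$ and, under Assumption 2, $J\ge(\mathcal H-\varepsilon)S$ a.s.

*Proof:* Let $0<\delta\le1/16$, $\nu=1$ and $a_r=\delta d_1/W_r$. Take

$$C_r=[B-d_r,B],\qquad U_r(x)=(1-a_r)B\ln x,\qquad p(y)=\delta^{-2}(y-nB)^+.$$

Choose $B$ so large that $(1-\delta)a_r\le1-U_r'\le a_r$ on every $C_r$. Then $p^0=0$, $x_r^0=B$ and $0\le\eta_r\le1$.

Suppose a constant rate $u$ has margin $a=1-Q(u)>0$. Only sources with $a_r\ge a$ can cede any rate. If these are $1,\dots,k$, then $u\le W_k+\delta^2$ and $aW_k\le\delta d_1$, where $W_0=0$. Hence

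$$0<S\le\delta d_1+\delta^2.\tag{9}$$

Now start from $e=0$, and let the sources in (4) face a prescribed price $\hat p(\tau)$ with three phases.

1. *Push:* $\hat p=2$ for time $1-\delta$. Here $1\le\dot\eta_r\le1+\delta$, so each $\eta_r$ ends in $[1-\delta,1)$.
2. *Hold:* $\hat p=1-\delta$ for time $\delta^{-1/2}$. Here $-\delta\le\dot\eta_r\le0$, so $\eta_r\ge1-2\sqrt\delta$ throughout.
3. *Release:* $\hat p=0$ for time 4. Each $\eta_r$ reaches 0 within time 2 and stays there.

Repeat this with period $P\le\delta^{-1/2}+5$. With $e_r(\tau)$ denoting this periodic response, set

$$u(\tau)=\sum_re_r(\tau)+\delta^2\hat p(\tau).$$

Then $p(y)=\hat p$, so the response solves (4) with input $u$.

In the last two time units of each period, $u=0$. The price is then zero whatever the state, and all sources reach $B$. Every solution thus joins the periodic one within time $2P$. By Lemma 1, the iterates (3) approach the periodic solution.

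No source on this solution touches the lower end of $C_r$. Therefore $e_rm_r\ge(1-\delta)a_re_r\ge0$ at all times. Also $(y-y^0)z\ge-2\delta^2$ and $\sum_rd_ra_r=\delta d_1\mathcal H$. Integrating (6) over a period shows that the mean surplus $A$ satisfies

$$A\ge\frac{(1-\delta)(1-2\sqrt\delta)}{1+5\sqrt\delta}\,\delta d_1\mathcal H-2\delta^2.$$

By (9), $A\ge(\mathcal H-\varepsilon/2)S$ for small $\delta$.

It remains to return to real time. The weight $t^\gamma$ varies by a factor of at most $e^P$ over a period. Summing over periods, counted back from the present, gives

$$J\ge A-2(e^P-1)\sup|uz|.$$

Multiply $\nu$, $p$ and all $U_r$ by $\theta$, and use the input $u(\theta\tau)$. This multiplies $A$, $S$ and $\sup|uz|$ by $\theta$, and divides $P$ by $\theta$. A large $\theta$ gives the claim. □

Let $\rho(n,\sigma)$ be the supremum of the ratios $J/S$ that can be secured a.s., over instances with $n$ honest sources, $S>0$ and $\max_rT_r/\min_rT_r\le\sigma$.

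*Corollary 1:* Let $M=\ln n+(1-\gamma)\ln\sigma$. Then $\rho(n,\sigma)\le M+2$, and

$$\rho(n,\sigma)\ge M-1\quad\text{if }n\ge2\sigma^{1-\gamma}.$$

For all $n$ and $\sigma$, $\rho(n,\sigma)$ is within absolute constant factors of $\min(n,1+M)$.

*Proof:* Put $\beta=\sigma^{1-\gamma}$. The upper bounds follow from Theorem 1 and $W_n/d_1\le n\beta$.

If $n\ge2\beta$, give $k=\lceil n/2\rceil$ sources speed 1 and the others speed $\beta$. Then

$$\mathcal H=\sum_{j=1}^k\frac1j+\sum_{j=1}^{n-k}\frac1{j+k/\beta}\ge\ln k+\frac12+\ln\frac{n/2}{2k/\beta}\ge M-1.$$

For the last claim take $d_k=\min(2^{k-1},\beta)$. The $k$-th term of $\mathcal H$ is at least $1/k$, and it exceeds $1/2$ when $k\le1+\log_2\beta$. □

The stepsize $1/k$ thus removes the RTTs from both bounds. For this stepsize, however, Theorem 1 fails for $J^+$. In the example above, $uz\ge W_n/4$ for the first quarter unit of each release phase. Taking $\theta$ small makes these stretches long in $\ln t$, so that $J^+\geq\theta W_n/5$. Since $S\le\theta(\delta d_1+\delta^2)$, the ratio $J^+/S$ is unbounded as $\delta\to0$.

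The strategy requires knowledge of the instance. Its margins are also thin, so Theorem 2 multiplies a surplus that is small relative to the charge paid.

## III. EXTENSIONS

### A. Sources without binding peak rates

The release phase aligns the sources by driving them against their peak rates. The next result shows that the example needs this feature. It covers $U_r'(x)=w_rx^{-\alpha_r}$ with $\alpha_r>0$ and $x_{r,\min}>0$.

*Theorem 3:* In addition to Assumptions 1 and 2, let $p$ and all $U_r'$ be convex, with $p(x_{r,\max})\ge U_r'(x_{r,\max})$ for all $r$. Then $J\le S$ a.s., whatever the RTTs.

*Proof:* The last hypothesis ensures $\pi_r\ge U_r'(x_{r,\max})$, and $D_r$ is convex on that range. Let bars denote averages along (4) over $[0,L]$. Integrating $\dot x_r$ and $x_r\dot x_r$ gives

$$\bar\pi_r=\bar p+O(1/L),\qquad\overline{x_r\pi_r}=\overline{x_rp}+O(1/L).$$

Since $p$ is non-decreasing and $D_r$ is non-increasing, Chebyshev's association inequality yields

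$$\overline{up}=\overline{yp}-\sum_r\overline{x_rp}\ge\bar y\bar p-\sum_r\bar x_r\bar\pi_r-O(1/L)=\bar u\bar p-O(1/L).$$

Let $\hat\pi=\max(\bar p,\bar\pi_1,\dots,\bar\pi_n)$. By Jensen's inequality,

$$\hat\pi\ge\bar p\ge p\Big(\bar u+\sum_r\bar x_r\Big)\ge p\Big(\bar u+\sum_rD_r(\hat\pi)\Big).$$

So $Q(\bar u)\le\hat\pi=\bar p+O(1/L)$ by (1). The mean surplus is therefore at most $S+O(1/L)$, and Lemma 2 applies. □

### B. Concave valuations

Let the flow have a differentiable concave utility $U_0$ with $U_0(0)=0$, and put $S_0=\sup_u(U_0(u)-uQ(u))$. Suppose its price-taking rate $u^c$ solves $U_0'(u^c)=Q(u^c)$, and call this common value $\nu$.

The tangent at $u^c$ gives $U_0(u)\le\nu u+S_0$. Only rates $u\le u^c$ can have positive surplus in (2), and for these $\nu u\le U_0(u)$. Hence $S\le S_0$. Theorem 1 thus holds for $U_0$ and $S_0$, with its factor increased by one.

### C. General networks

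Now let there be several links, each with a price $p_l$ as in Assumption 1. The flow adds $u(t)$ to every link of its route and pays the route price $q_0$. The penalty in $V$ is summed over links, and $Q(u)$ denotes the equilibrium value of $q_0$. Lemmas 1 and 2 hold with the same proofs.

*Proposition 1:* On every such network, $J\le\int_0^\infty(\nu-Q(u))^+du$ a.s.

*Proof:* Let $V^*(u)=\max_xV(u,x)$, whose derivative is $-Q(u)$ by the envelope theorem. The computation leading to (6) gives

$$uq_0-\dot\Phi_0=\sum_lp_l(y_l)(y_l-y_l^0)+\sum_r\pi_re_r.$$

We have $p_l(y_l)(y_l-y_l^0)\ge\int_{y_l^0}^{y_l}p_l$. Also $\pi_re_r\ge U_r(x_r^0)-U_r(x_r)$, since $x_r=D_r(\pi_r)$. The right side is therefore at least $V^*(0)-V^*(u)=\int_0^uQ$. Subtract from $\nu u$, integrate, and apply Lemma 2. □

The flow thus pays, on average, at least the loss it imposes on the rest of the network. In the example of Theorem 2, before rescaling, the bound of Proposition 1 is at most $\delta d_1\mathcal H+\delta^2$. The strategy given there attains it asymptotically.

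## IV. DUAL ALGORITHM

In the fluid model of the single-link dual algorithm [1], [2], the sources send at $D_r(\pi)$ and the link price follows

$$\dot\pi=\alpha\Big(u+\sum_rD_r(\pi)-c(\pi)\Big),\tag{10}$$

reflected at zero. Here $\alpha>0$ and $p(c(\pi))=\pi$.

*Proposition 2:* Under Assumption 1, every solution of (10) with $u\ge0$ satisfies $\int_0^Lu(\nu-\pi)\,d\tau\le SL+O(1)$.

*Proof:* As before, assume $\nu\ge p^0$. Put $F(\pi)=c(\pi)-\sum_rD_r(\pi)$. If $F(\pi)\ge0$, then $Q(F(\pi))=\pi$. If $F(\pi)<0$, then $\pi\le p(\sum_rD_r(\pi))$, so $\pi\le p^0\le\nu$. In both cases $(\nu-\pi)F(\pi)\le S$.

By (10), $u\le F(\pi)+\dot\pi/\alpha$, with equality unless $\pi=0$. Multiplying by $\nu-\pi$ and integrating gives the bound $SL+(\nu-\pi(0))^2/(2\alpha)$. □

The primal and dual algorithms have the same equilibria. The gain in Theorem 2 arises because the primal algorithm keeps a separate state at each source.

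## V. NUMERICAL RESULTS

Table I evaluates the formulas of Theorems 1 and 2, rounded outward. No simulation is involved. The first two rows use the update intervals of the single-link experiment in [2].

| RTTs | $\gamma$ | Lower bound $\mathcal H$ | Upper bound |
|---|---|---|---|
| 1, 2, 3, 6 | 1 | 2.08 | 3.39 |
| 1, 2, 3, 6 | 0.55 | 2.34 | 3.84 |
| 500 sources at 1, 500 at 100 | 1 | 7.48 | 8.91 |
| 500 sources at 1, 500 at 100 | 0.55 | 8.97 | 10.41 |

TABLE I: Bounds on $J/S$ in the worst case over utilities, rate intervals and prices

We have not determined the exact worst-case ratio for given RTTs, nor its order on networks with several shared links.
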